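# Feedback and Optimal Contracts for a Misspecified Agent with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contracting with a myopic Bayesian agent whose models need not include the truth. Actions, outcomes and models are finite, and all outcome distributions have full support. The principal sees every outcome, and a random fraction $\lambda$ of the outcomes becomes public. She commits to a rule, known to the agent, for reporting on the rest.

We first find the exact exponential rate at which reports can move the posterior toward any given model, for given action frequencies. The formula reduces to Berk's criterion at $\lambda=1$. If the models are distinct and none is correct on the actions played, then each of them can be taught once $\lambda$ is small, however slight the misspecification.

We then consider generic instances with any number of actions. For small $\lambda$, one fixed contract and one pass/fail review earn, from every full-support prior, nearly the revenue of a principal who could dictate the agent's posterior. No dynamic choice of one-period contracts and reports earns more than that benchmark. For all but finitely many $\lambda$, the best revenue attainable with positive probability while the posterior settles on a single model is given by one concave program per model.

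## 1 Introduction

A worker learns how effort affects output from the feedback he receives. If his theories of the job are all somewhat wrong, he never learns the truth, and his employer must design incentives for whichever theory he comes to hold.

Li and Oikonomou (2024) study this problem when every outcome is public. With two actions and generic beliefs, action frequencies converge to a Berk-Nash equilibrium, and the optimal contract can be computed efficiently. With more actions, frequencies can cycle and equilibria are hard to compute. They leave open how contracts should be designed in that case.

In many jobs, the employer also controls the feedback. She observes performance continually, while the worker sees occasional audits and coarse evaluations. We add this instrument to the model. Each outcome is audited and made public with probability $\lambda$, and the principal reports on the others by a rule announced in advance. She follows the rule, and the agent accounts for it correctly. The public-outcome model is the case $\lambda=1$.

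A small example shows why reports matter. Suppose the true success probability is $0.2$, and the agent thinks it is either $0.21$ or $0.8$. If he sees the outcomes, he learns $0.21$. Suppose he is told only whether the two outcomes in each successive pair agree. Agreement has probability $0.68$ under both $0.2$ and $0.8$, but not under $0.21$. He therefore becomes certain of $0.8$.

Our first result determines the exact extent of this effect (Theorem 1). For action frequencies $\alpha$ and a model $B$, we give a concave program whose value $\Gamma_\lambda(\alpha,B)$ is the best possible growth rate of the log odds of $B$. The upper bound covers adaptive reports with unlimited memory and endogenous actions. A pass/fail review approaches it when play follows $\alpha$. Suppose the best rival to $B$ is at KL-divergence $\epsilon$ from the truth, and $B$ is at divergence at least $\epsilon$ from every rival. Then the rate is

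$$\epsilon-\lambda\cdot(\text{divergence from the truth to }B).$$

Our second result concerns behavior (Theorem 2). Assume the true and subjective outcome distributions are pairwise distinct. Take any contract and any action that is the unique best response to it at some posterior. For small $\lambda$, a fixed review makes the agent choose that action in almost all periods. The principal needs to know neither his prior nor his actions. The review turns his own Bayesian updating into a multiplicative-weights search for a posterior that justifies the action.

These results yield optimal contracts for generic instances with any number of actions. As $\lambda\to0$, the optimal long-run revenue tends to what the principal would earn if she could choose the agent's posterior, and a stationary mechanism approaches it (Theorem 3). At all but finitely many $\lambda$, we find the best revenue attainable with positive probability while the posterior settles on one model (Theorem 4). There, the condition $\Gamma_\lambda\ge0$ replaces the consistency condition of Berk-Nash equilibrium. We do not determine the optimum over non-convergent behavior when $\lambda$ is large.

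### 1.1 Related Work

Berk (1966) shows that a misspecified posterior concentrates on the models closest to the truth in KL-divergence. Esponda and Pouzo (2016), Esponda et al. (2021) and Fudenberg et al. (2021) develop the theory for endogenous actions, with the feedback structure taken as given. Frick et al. (2023) show that slight misspecification can have large effects when learning is slow. Theorem 1 extends Berk's criterion to feedback chosen by an interested party.

The closest work on contracts is Li and Oikonomou (2024). Yılmaz et al. (2026) study a principal who learns an agent's fixed, incorrect transition model. Echenique and Li (2025) study assessment intensity and implicit incentives under misspecified learning from public outcomes. Guruganesh et al. (2024) design dynamic contracts against no-regret agents. At $\lambda=1$, the programs in Theorem 4 become linear programs of the kind used for Stackelberg strategies (Conitzer and Sandholm, 2006).

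Our principal commits to her reports as in Kamenica and Gentzkow (2011). Alonso and Câmara (2016) allow heterogeneous priors. In Galperti (2019), the sender can conceal a state that the receiver considers impossible by pooling it with other states. Our reviews use a large-sample version of this idea. Marin et al. (2014) show that a Bayes factor computed from a summary statistic selects a model that matches the statistic's mean, which explains the example above. Schwartzstein and Sunderam (2021) require a persuader's model to fit better than the receiver's default. Our formula has a similar constraint, although our principal cannot propose models.

Relative to this work, our contributions are the exact rate when some data are public, implementation under hidden actions without knowledge of the prior, and the resulting optimal contracts. The proofs use the method of types (Cover and Thomas, 2006) and the relative-entropy analysis of multiplicative weights (Freund and Schapire, 1999).

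## 2 Preliminaries

The agent chooses from a set $A$ of $k\ge2$ actions. Action $a$ costs $C(a)$. It yields an outcome, which is the principal's reward, drawn from a distribution $F_a$ on a set $R\subset\mathbb R$ of size $m\ge2$.

**Models.** A *profile* is an element $X=(X_a)_{a\in A}$ of $\Delta(R)^A$. The agent has a full-support prior $\rho$ on a set $\mathcal B$ of $n\ge2$ profiles, called *models*. The principal knows $F$ and $\mathcal B$. Throughout, every $F_a$ and every $B_a$ with $B\in\mathcal B$ gives each outcome probability at least $\beta>0$. We write $D$ for KL-divergence, and for $\alpha\in\Delta(A)$ we set

$$D_\alpha(X\|Y)=\sum_a\alpha(a)\,D(X_a\|Y_a).$$

**Contracts and utilities.** A contract is a map $P:R\to\mathbb R_+$. Both parties are risk neutral. The principal's revenue and the agent's utility under model $B$ are

$$U(a,P)=\mathbf E_{r\sim F_a}[r-P(r)],\qquad V(a,B,P)=\mathbf E_{r\sim B_a}[P(r)]-C(a).$$

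A *best response* to $P$ at a posterior $\mu\in\Delta(\mathcal B)$ is an action that maximizes $\mathbf E_{B\sim\mu}V(a,B,P)$.

### 2.1 Audits, Reports and Learning

Fix a *transparency* level $\lambda\in(0,1]$. Period $t$ has four steps.

1. The principal posts a contract $P_t$.
2. The agent privately chooses a best response $a_t$ to $P_t$ at his posterior $\mu_{t-1}$, breaking ties by a fixed order. The principal observes $r_t\sim F_{a_t}$.
3. Independently with probability $\lambda$, the period is *audited*: $r_t$ becomes public and the agent is paid $P_t(r_t)/\lambda$. Otherwise the outcome is *hidden* and nothing is paid. The expected payment is therefore that of $P_t$.
4. The principal sends a report from a finite set.

The *transcript* lists which periods were audited, the audited outcomes, and the reports. A *mechanism* specifies each contract as a function of the transcript. It specifies the distribution of each report as a function of the transcript and all outcomes so far. Reports can also be used for public randomization, and one may be sent before period 1.

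The agent knows the mechanism. His posterior $\mu_t$ is obtained from $\mu_0=\rho$ by applying Bayes' rule to the transcript. In particular, the transcript determines his actions.

We write $\alpha_T$ for the empirical distribution of $a_1,\dots,a_T$, and

$$\mathrm{Rev}_T=\frac1T\sum_{t\le T}U(a_t,P_t),\qquad \Lambda_T(B)=\min_{B'\ne B}\log\frac{\mu_T(B)}{\mu_T(B')}.$$

For bounded contracts, realized average revenue differs from $\mathrm{Rev}_T$ by $o(1)$ almost surely. Unless stated otherwise, probabilities refer to the true process.

### 2.2 Generic Instances

For a set $M$ of posteriors, define

$$w(a,M)=\inf\{\mathbf E_{F_a}[P]:\ a\text{ is a best response to }P\text{ at some }\mu\in M\},$$

with $\inf\emptyset=\infty$. Define $w^\circ(a,M)$ in the same way, but require $a$ to be the unique best response. We identify a model $B$ with the point mass $\delta_B$, and a posterior with the set containing only it.

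**Assumption 1 (Generic Instances).**

1. The $k(n+1)$ distributions $F_a$ and $B_a$, for $a\in A$ and $B\in\mathcal B$, are pairwise distinct.
2. For every action $a$, we have $w(a,M)=w^\circ(a,M)$ when $M$ is a single model and when $M=\Delta(\mathcal B)$.

The first part holds after a random perturbation of the distributions. For the second, note that $w(a,M)$ is nondecreasing in $C(a)$, and that $w^\circ(a,M)$ lies between its value at $C(a)$ and its value at any larger cost. With the other costs fixed, equality can therefore fail for only countably many values of $C(a)$. Section 3 does not use Assumption 1.

## 3 Convergence of Beliefs Under Designed Reports

For $\alpha\in\Delta(A)$, models $B\ne B'$ and an arbitrary profile $Q$, let

$$
\begin{aligned}
G_1&=D_\alpha(F\|B')-\lambda D_\alpha(F\|B)-(1-\lambda)D_\alpha(Q\|B),\\
G_2&=\lambda\big[D_\alpha(F\|B')-D_\alpha(F\|B)\big]+(1-\lambda)\big[D_\alpha(Q\|B')-D_\alpha(Q\|B)\big].
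\end{aligned}
$$

**Definition 1 (Teaching Rate).** For $\lambda\in[0,1]$,

$$\Gamma_\lambda(\alpha,B)=\max_{Q\in\Delta(R)^A}\ \min_{B'\ne B}\ \min\{G_1,G_2\}.$$

One can think of $Q$ as a story about the hidden outcomes. The inequality $G_2>0$ says that $B$ fits the audited data and the story, taken together, better than $B'$ does. The inequality $G_1>0$ says that the story, as explained by $B$, is more plausible than what really happened, as explained by $B'$. This second constraint arises because a report generated from the real data cannot rule those data out.

At $\lambda=1$, the condition $\Gamma_1(\alpha,B)\ge0$ says exactly that $B$ minimizes $D_\alpha(F\|\cdot)$.

**Theorem 1.** *Fix $\lambda\in(0,1]$ and $B\in\mathcal B$.*

*(a) Under every mechanism, almost surely,*

$$\Lambda_T(B)/T\le\Gamma_\lambda(\alpha_T,B)+o(1).$$

*(b) Suppose that in each period the principal announces an independent draw from $\alpha$ and the agent takes the announced action. For every $\gamma<\Gamma_\lambda(\alpha,B)$, there is a pass/fail review of fixed-length blocks of hidden outcomes such that, for every prior, $\liminf_T\Lambda_T(B)/T\ge\gamma$ almost surely.*

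The rate often has a closed form.

**Corollary 1.** *Let $\epsilon=\min_{B'\ne B}D_\alpha(F\|B')$. Then*

$$\Gamma_\lambda(\alpha,B)\le\epsilon-\lambda D_\alpha(F\|B),$$

*with equality if $D_\alpha(B\|B')\ge\epsilon$ for all $B'\neq B$. If $\epsilon>0$ and all these divergences are positive, then $\Gamma_\lambda(\alpha,B)>0$ for all sufficiently small $\lambda\ge0$.*

*Proof.* The upper bound follows from $G_1$. For the other claims, take $Q=B$. Then $G_1$ and $G_2$ are both at least $\min\{\epsilon,D_\alpha(B\|B')\}-\lambda D_\alpha(F\|B)$. ∎

Thus a correct rival rules out a positive teaching rate. A nearly correct rival, with $B$ far from all rivals, does so only when transparency is at least $\epsilon/D_\alpha(F\|B)$.

To prove part (a), we extract a story $Q$ from an arbitrary transcript. For a profile $X$ and an array $z\in\mathbb N^{A\times R}$, write $X^z=\prod_{a,r}X_a(r)^{z_{a,r}}$, with $0^0=1$, and write $(X/Y)^z=X^z/Y^z$. The *normalization* of $z$ is the profile obtained by dividing each row by its sum, with empty rows made uniform.

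**Lemma 1.** *Fix a mechanism, a model $B$ and a time $T$, and let $N=(T+1)^{km}$. Let $x$ and $v$ count the audited and hidden (action, outcome) pairs up to time $T$. With probability at least $1-n/T^2$, there is an array $z$ with the same row sums as $v$, and with normalization $Q$, such that for all $B'\ne B$,*

$$\frac{\mu_T(B)/\rho(B)}{\mu_T(B')/\rho(B')}\le\min\Big\{N\,(B/B')^{x+z},\ \ N^2T^4\,(B/F)^x\,(B/Q)^z\,(F/B')^{x+v}\Big\}.$$

*Proof.* Keep the mechanism and the agent's action rule fixed. For profiles $X,Y$, let $\mathcal L^{X,Y}(\tau)$ be the probability of transcript $\tau$ when audited outcomes are drawn from $X$ and hidden outcomes from $Y$. The left side of the claim is $\mathcal L^{B,B}(\tau)/\mathcal L^{B',B'}(\tau)$.

The transcript determines $x$ and the actions taken in hidden periods. Grouping the possible hidden sequences by their counts gives

$$\mathcal L^{X,Y}(\tau)=X^x\sum_{z'}\omega_\tau(z')\,Y^{z'}.\tag{1}$$

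The sum has at most $N$ terms, each with the same row sums as $v$. The weights $\omega_\tau(z')\ge0$ collect the audit and report probabilities, so they do not depend on $X$ or $Y$.

Let $z$ maximize $\omega_\tau(z)B^z$. By (1),

$$\mathcal L^{B,B}(\tau)\le N\omega_\tau(z)B^{x+z},\qquad \mathcal L^{B',B'}(\tau)\ge\omega_\tau(z)(B')^{x+z}.$$

This proves the first bound. Since $\mathcal L^{F,Q}(\tau)\ge F^x\omega_\tau(z)Q^z$, we also have

$$\mathcal L^{B,B}(\tau)\le N\,(B/F)^x(B/Q)^z\,\mathcal L^{F,Q}(\tau).\tag{2}$$

For each fixed profile $Q'$, the ratio $\mathcal L^{F,Q'}(\tau)/\mathcal L^{F,F}(\tau)$ has expectation at most one. The random profile $Q$ lies in a deterministic set of at most $N$ profiles. By Markov's inequality and a union bound, except with probability $1/T^2$,

$$\mathcal L^{F,Q}(\tau)\le NT^2\,\mathcal L^{F,F}(\tau).\tag{3}$$

Finally, $(B'/F)^{x+v}$ is the likelihood ratio of the complete history, including hidden outcomes. Changing measure gives

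$$\mathbf E\left[(B'/F)^{x+v}\,\frac{\mathcal L^{F,F}(\tau)}{\mathcal L^{B',B'}(\tau)}\right]=\mathbf E_{B'}\left[\frac{\mathcal L^{F,F}(\tau)}{\mathcal L^{B',B'}(\tau)}\right]\le1.$$

Hence, for each $B'\neq B$, except with probability $1/T^2$,

$$\mathcal L^{F,F}(\tau)\le T^2\,(F/B')^{x+v}\,\mathcal L^{B',B'}(\tau).\tag{4}$$

Chaining (2), (3) and (4) proves the second bound. ∎

For part (b), the principal pools the truth with the story. She divides the hidden periods into successive blocks of length $L$. A block *looks like* a profile $X$ if, for each action $a$ announced in it, the empirical distribution of the corresponding outcomes is within $L^{-1/3}$ of $X_a$ in the sup norm. At the end of each block she reports "pass" if it looks like $F$ or like $Q$, and "fail" otherwise. The next lemma is proved in Appendix A.

**Lemma 2.** *In the setting of Theorem 1(b), let $Z_L$ be the log-likelihood ratio of $B$ to $B'$ for one such report, given the actions in its block. Then*

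$$\lim_{L\to\infty}\frac{\mathbf E[Z_L]}L=\min\{D_\alpha(F\|B'),D_\alpha(Q\|B')\}-\min\{D_\alpha(F\|B),D_\alpha(Q\|B)\}.$$

**Proof of Theorem 1.** (a) By Borel–Cantelli, the conclusion of Lemma 1 almost surely holds for all large $T$. The strong law for bounded martingale differences gives

$$x_{a,r}=\lambda T\alpha_T(a)F_a(r)+o(T),\qquad v_{a,r}=(1-\lambda)T\alpha_T(a)F_a(r)+o(T).$$

Row $a$ of $z$ therefore sums to $(1-\lambda)T\alpha_T(a)+o(T)$. The logarithms of the two bounds in Lemma 1 are then $TG_2+o(T)$ and $TG_1+o(T)$, evaluated at $(\alpha_T,Q)$. The errors are uniform in $Q$, because every divergence involved is at most $\log(1/\beta)$. The same $Q$ serves all $B'$, so minimizing over $B'$ proves (a).

(b) Use the review above with a maximizer $Q$ from Definition 1. The log odds of $B$ against $B'$ equal their initial value plus two sums of i.i.d. bounded terms. One sum runs over the $\lambda T+o(T)$ audits, and its terms have mean $D_\alpha(F\|B')-D_\alpha(F\|B)$. The other runs over the $(1-\lambda)T/L+o(T)$ completed blocks, and its terms have mean $\mathbf E[Z_L]$. By Lemma 2, the limiting slope is at least $\min\{G_1,G_2\}$, less an error that vanishes as $L\to\infty$. Choose $L$ large enough for all $B'$. ∎

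## 4 Steering a Learning Agent with Many Actions

Theorem 1(b) takes obedience as given and teaches a single model. A principal needs more. The agent may begin with the wrong action, which she cannot observe. Also, the desired action may be optimal only under a mixture of models, for example when different models deter different deviations. In this section we handle both difficulties with one review.

Fix a contract $P$ and an action $a^*$ that is the unique best response to $P$ at some posterior $\mu^*$. Define the normalized advantage of $a^*$ over $b$ by

$$h_b(B)=\frac{V(a^*,B,P)-V(b,B,P)}{\max_{b',B'}|V(a^*,B',P)-V(b',B',P)|}\in[-1,1].$$

Its margin is $\sigma=\min_{b\ne a^*}\mathbf E_{B\sim\mu^*}h_b(B)\in(0,1]$. Let $d$ be the least sup-norm distance between two of the distributions in Assumption 1(1). For $\eta\in(0,1)$, set

$$\delta=\frac{\eta\sigma^2}{100},\qquad L=\left\lceil\frac2{d^2}\log\frac{2m}\delta\right\rceil,\qquad\lambda_0=\frac{\eta\sigma^2}{24L\log(1/\beta)}.$$

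**Theorem 2.** *Under Assumption 1(1), there is a pass/fail review, independent of the prior, with the following property. If $\lambda\le\lambda_0$ and $P$ is posted in every period, then the number $M_T$ of periods $t\le T$ with $a_t\ne a^*$ satisfies*

$$\mathbf E[M_T]\le\eta T+L+\frac{10L}{\sigma^2}\log\frac1{\min_B\rho(B)}.$$

*Moreover, $\limsup_T M_T/T\le\eta$ almost surely.*

An action that is never a best response is never played. Up to ties, the theorem therefore covers every action that could possibly be induced. The number of actions enters the bound only through $\sigma$ and $d$. This is consistent with the hardness result of Li and Oikonomou (2024), since the induced behavior need not be a Berk-Nash equilibrium of the public-outcome model.

**The review.** Time is divided into *episodes*. An episode ends at its first audit or after $L$ unaudited periods, whichever comes first. In the first case, its hidden outcomes are never used. In the second case, the principal computes their empirical distribution. If it is at distance less than $d/2$ from one of the distributions $X$ in Assumption 1(1), she reports "pass" with probability $g(X)$, where

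$$g(B_b)=\frac12+\frac\sigma8h_b(B),\qquad g(F_{a^*})=\frac12,\qquad g(F_b)=1\ \text{ for }b\ne a^*.$$

If there is no such $X$, she reports "pass" with probability $1/2$. She is silent at all other times.

The agent learns nothing during an episode, so he takes a single action $b$ throughout it. If $b=a^*$, the report is almost uninformative. If $b\ne a^*$, he regards passing as uncertain, but in fact he nearly always passes. Each pass multiplies the weight of model $B$ by about $1+\frac\sigma4h_b(B)$, which favors the models under which $b$ was a mistake.

We measure progress by the potential

$$\Phi(\mu)=\sum_B\mu^*(B)\log\frac1{\mu(B)}\ \ge 0.$$

The next lemma is proved in Appendix B.

**Lemma 3.** *The increments of $\Phi(\mu_t)$ are bounded, and they satisfy the following.*

1. *An audit increases $\Phi$ by at most $\log(1/\beta)$.*
2. *A review of an episode with action $a^*$ increases $\Phi$ by at most $5\delta$.*
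3. *A review of an episode with any other action decreases $\Phi$ by at least $\sigma^2/10$ in expectation, given the transcript before the report.*

**Proof of Theorem 2.** Let $N_T$ count the audits up to time $T$. Let $J_T$ count the reviews of episodes with an action other than $a^*$. There are at most $T/L$ reviews in all. By Lemma 3 and $\Phi\ge0$,

$$\frac{\sigma^2}{10}J_T\le\Phi(\rho)+N_T\log(1/\beta)+\frac{5\delta T}L+S_T,$$

where $S_T$ is a mean-zero martingale with bounded increments.

Every episode has length at most $L$, so $M_T\le L(J_T+N_T+1)$. Since $\beta\le1/2$, we have $1\le2\sigma^{-2}\log(1/\beta)$. Therefore

$$M_T\le L+\frac{10L}{\sigma^2}\big(\Phi(\rho)+S_T\big)+\frac{12L\log(1/\beta)}{\sigma^2}N_T+\frac\eta2T.$$

Now $\mathbf E[N_T]=\lambda T$ and $\Phi(\rho)\le\log(1/\min_B\rho(B))$, which gives the bound in expectation. Almost surely $N_T/T\to\lambda$ and $S_T/T\to0$, which gives the second claim. ∎

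## 5 Optimal Contracts with Reports

### 5.1 Optimal Revenue at Low Transparency

Let

$$W^*=\max_{a\in A}\big\{\mathbf E_{F_a}[r]-w(a,\Delta(\mathcal B))\big\}.$$

This is the revenue of a principal who can choose both the contract and the agent's posterior. It is at least the revenue of every Berk-Nash equilibrium under every contract, since each equilibrium action is a best response at some posterior.

**Theorem 3.** *At every transparency level, every mechanism has $\mathrm{Rev}_T\le W^*$ for all $T$. Under Assumption 1, for every $\eta>0$ there are a threshold $\lambda_0>0$, a fixed contract and a pass/fail review such that, for every $\lambda\le\lambda_0$ and every full-support prior,*

$$\liminf_T\mathrm{Rev}_T\ge W^*-\eta\quad\text{almost surely}.$$

*Proof.* In each period, $a_t$ is a best response to $P_t$ at some posterior, so $U(a_t,P_t)\le W^*$.

Let $a^*$ attain the maximum that defines $W^*$. By Assumption 1(2), it is the unique best response at some posterior to a contract $P$ with $U(a^*,P)\ge W^*-\eta/2$. Apply Theorem 2 with an error frequency $\eta'$ small enough that $\eta'\max_b|U(a^*,P)-U(b,P)|\le\eta/2$. ∎

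A highly accurate model in $\mathcal B$ lowers the required transparency, but it does not lower $W^*$.

**Instance 1.** The outcomes are $0$ and $1$. Shirking is free and working costs $0.4$. The success probabilities are as follows.

| | shirk | work |
|---|---|---|
| truth | 0.10 | 0.50 |
| sober model | 0.15 | 0.55 |
| optimistic model | 0.05 | 0.85 |

The sober model is closer to the truth under both actions. With public outcomes the agent learns it, and then requires a bonus of $1$ to work. Long-run revenue is at most $0.1$, which is also the first-best surplus.

Under the optimistic model, any bonus above $0.5$ induces work, and $W^*=0.25$. By Corollary 1, this model has a positive teaching rate for a working agent exactly when $\lambda<D(0.5\|0.55)/D(0.5\|0.85)\approx0.015$.

### 5.2 Optimal Revenue at Arbitrary Transparency

For larger $\lambda$, only some models can be taught, and which ones depends on the actions that the principal induces. Let $A_B=\{a:w(a,B)<\infty\}$ and $U^*(a,B)=\mathbf E_{F_a}[r]-w(a,B)$. Each $w(a,B)$ is the value of a linear program. Define

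$$W_\lambda=\max\Big\{\sum_a\alpha(a)U^*(a,B):\ B\in\mathcal B,\ \alpha\in\Delta(A_B),\ \Gamma_\lambda(\alpha,B)\ge0\Big\},$$

with $W_\lambda=-\infty$ if no pair is feasible. The proofs for the rest of this section are in Appendix C.

**Lemma 4.** *For fixed $\lambda$, the functions $G_1$ and $G_2$ are concave in the variables $y_{a,r}=\alpha(a)Q_a(r)$. The function $\Gamma_\lambda(\alpha,B)$ is continuous, concave in $\alpha$, and concave in $\lambda$.*

Consequently, $W_\lambda$ is the largest value of $n$ concave programs. Each has a linear objective on a simplex with at most $km$ variables, and $2(n-1)$ further constraints.

**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) For every $\lambda$ and every mechanism, $\limsup_T\mathrm{Rev}_T\le W_\lambda$ almost surely on the event that the posterior converges to a point mass.*

*(b) For all but at most $n$ values of $\lambda$, the following holds if $W_\lambda>-\infty$. For every $\eta>0$, there is a mechanism under which, from every full-support prior and with positive probability, the posterior converges to a point mass and $\lim_T\mathrm{Rev}_T\ge W_\lambda-\eta$.*

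*(c) Suppose, in addition to the conditions of (b), that every action can be made the unique best response at every posterior. Then a mechanism that depends on the prior achieves the conclusion of (b) with probability one.*

Part (b) makes the same favorable selection as maximizing revenue over equilibria. Part (c) needs no selection.

### 5.3 Computing the Benchmark

The program for $W^*$ is bilinear in the contract and the posterior. Its complexity parallels that of minmax values in three-player games.

**Proposition 1.** *For rational inputs and fixed $k$, the value $W^*$ can be approximated within $\eta$ in time polynomial in the input size and $\log(1/\eta)$. When $k$ is part of the input, approximating $W^*$ within inverse-polynomial error is NP-hard, even under Assumption 1(1).*

## 6 Conclusions and Discussions

With designed feedback, the long-run belief of a misspecified agent depends on how the error of his best model compares with the amount of data that the principal cannot withhold. The teaching rate gives this comparison exactly. In generic instances with little public data, a stationary mechanism is nearly optimal for any number of actions. Corollary 1 also shows how to protect the agent: if another model has error $\epsilon$, transparency above $\epsilon/D_\alpha(F\|B)$ prevents $B$ from being taught at frequencies $\alpha$.

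Our results rely on commitment, on the principal's knowledge of $F$ and $\mathcal B$, and on an agent who draws no inference from her choice of mechanism. Small $\lambda$ also requires large, infrequent payments, so risk neutrality matters. Wage caps and forward-looking agents are natural next cases. The optimal revenue at high transparency, when the posterior need not settle, remains open.

## A Missing Proofs for Convergence of Beliefs

**Proof of Lemma 2.** Let $\ell_a$ be the number of occurrences of action $a$ in the block. Call these counts *typical* if $|\ell_a/L-\alpha(a)|\le L^{-1/3}$ for all $a$.

Given the actions, there are at most $(L+1)^{km}$ possible empirical profiles $\widehat Q$. By the method of types (Cover and Thomas, 2006, Theorem 11.1.4), the probability of each under a model $X$ lies between $(L+1)^{-km}e^{-I}$ and $e^{-I}$, where

$$I=\sum_a\ell_aD(\widehat Q_a\|X_a).$$

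For large $L$ and typical counts, some possible empirical profile looks like $F$, and some looks like $Q$. Each function $D(\cdot\|X_a)$ is bounded and uniformly continuous. Hence, uniformly over typical counts,

$$-\frac1L\log\Pr\nolimits_X[\text{pass}\mid\text{actions}]\ \longrightarrow\ \min\{D_\alpha(F\|X),D_\alpha(Q\|X)\}.$$

By Hoeffding's inequality, the true probability that the counts are typical and the block passes tends to one. In all cases $|Z_L|\le L\log(1/\beta)$, because this bound holds for the log-likelihood ratio of every outcome sequence. Subtracting the limits for $X=B'$ and $X=B$ proves the lemma. ∎

## B Missing Proofs for Steering

**Proof of Lemma 3.** An audit multiplies each posterior probability by a factor in $[\beta,1/\beta]$. This proves item 1.

For a distribution $X$ in Assumption 1(1), let $f(X)$ be the probability of passing when the $L$ outcomes are drawn from $X$. By Hoeffding's inequality, their empirical distribution is at distance at least $d/2$ from $X$ with probability at most $2me^{-Ld^2/2}\le\delta$. Thus $|f(X)-g(X)|\le\delta$.

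Consider a reviewed episode that begins at posterior $\mu$ and has action $b$. No earlier report depends on its outcomes. The probability of passing is therefore $f(B_b)$ under model $B$, and $f(F_b)$ under the truth. Put $e_B=2f(B_b)-1$ and $\bar e=\mathbf E_{B\sim\mu}e_B$. Then

$$\Big|e_B-\frac\sigma4h_b(B)\Big|\le2\delta,\qquad|e_B|\le0.27\,\sigma.$$

The new posterior is $\mu(B)(1\pm e_B)/(1\pm\bar e)$, with the plus signs after a pass. In either case $\Phi$ changes by at most $\log(1.27/0.73)<1$ in absolute value. So all increments are bounded.

If $b=a^*$, then $h_b=0$ and $|e_B|\le2\delta$. The increase in $\Phi$ is at most $\log\frac{1+2\delta}{1-2\delta}\le5\delta$. This proves item 2.

Suppose $b\ne a^*$. Since $b$ is a best response at $\mu$, we have $\mathbf E_\mu h_b\le0$, and so $\bar e\le2\delta$. By the definition of $\sigma$, we have $\mathbf E_{\mu^*}e_B\ge\sigma^2/4-2\delta$. For $|s|\le1/2$, we have $s-s^2\le\log(1+s)\le s$. After a pass, the change in $\Phi$ is therefore

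$$\log(1+\bar e)-\mathbf E_{\mu^*}\log(1+e_B)\le4\delta-\frac{\sigma^2}4+(0.27\sigma)^2\le-0.13\,\sigma^2.$$

Since $g(F_b)=1$, the true probability of failing is at most $\delta\le\sigma^2/100$. The expected change is at most

$$-0.99\cdot0.13\,\sigma^2+0.01\,\sigma^2\le-\sigma^2/10.$$

This proves item 3. ∎

## C Missing Proofs for Optimal Contracts

### C.1 Missing Proofs for Arbitrary Transparency

**Proof of Lemma 4.** Continuity holds because $\Gamma$ is the maximum of a jointly continuous function over a compact set.

In the variables $y$, we have $\alpha(a)=\sum_ry_{a,r}$, so every term $D_\alpha(F\|\cdot)$ is linear. The term

$$D_\alpha(Q\|B')-D_\alpha(Q\|B)=\sum_{a,r}y_{a,r}\log\frac{B_a(r)}{B'_a(r)}$$

is also linear. The remaining term

$$D_\alpha(Q\|B)=\sum_{a,r}y_{a,r}\log\frac{y_{a,r}}{\alpha(a)B_a(r)}$$

is convex, because $(s,t)\mapsto s\log(s/t)$ is convex. Thus $G_1$, $G_2$ and their minimum over $B'$ are concave in $y$. Maximizing over $y$ with given row sums preserves concavity in $\alpha$.

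For fixed $\alpha$, the same argument in the variables $\lambda$ and $(1-\lambda)Q_a(r)$ gives concavity in $\lambda$. ∎

**Proof of Theorem 4.** (a) We first note that

$$\liminf_{\mu\to\delta_B}w(a,\mu)\ge w(a,B).\tag{5}$$

Indeed, contracts with bounded expected payment are bounded, since $F_a$ has full support. A limit of such contracts, along posteriors tending to $\delta_B$, preserves the weak best-response inequalities.

Suppose $\mu_t\to\delta_B$. Take a subsequence along which $\mathrm{Rev}_T$ tends to its limsup and $\alpha_T$ tends to some $\alpha$. Eventually $\Lambda_T(B)\ge0$, so Theorem 1(a) and continuity give $\Gamma_\lambda(\alpha,B)\ge0$.

In each period, $U(a_t,P_t)\le\mathbf E_{F_{a_t}}[r]-w(a_t,\mu_{t-1})$. By (5), for every constant $K$,

$$\limsup_T\mathrm{Rev}_T\le\sum_a\alpha(a)\max\{U^*(a,B),-K\}.$$

Let $K\to\infty$. The right side tends to $-\infty$ unless $\alpha\in\Delta(A_B)$, in which case its limit is at most $W_\lambda$.

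(b) Let $H_B(\lambda)=\max_{\alpha\in\Delta(A_B)}\Gamma_\lambda(\alpha,B)$. By Assumption 1(1) and Corollary 1, $\Gamma_0(\alpha,B)>0$ for every $\alpha$. By concavity in $\lambda$, if $H_B(\lambda)\ge0$ then $H_B(\lambda')>0$ for all $\lambda'<\lambda$. Each $H_B$ therefore has at most one zero. We exclude these values of $\lambda$, of which there are at most $n$.

Let $(B,\alpha)$ attain $W_\lambda$. Then $H_B(\lambda)>0$. By concavity in $\alpha$, we can move $\alpha$ slightly within $\Delta(A_B)$ so that $\Gamma_\lambda(\alpha,B)>0$, losing at most $\eta/2$ in the objective.

By Assumption 1(2), each $a\in A_B$ is the unique best response at $\delta_B$ to a contract $P^a$ with $U(a,P^a)\ge U^*(a,B)-\eta/2$. There is a constant $K$ such that these remain the unique best responses whenever $\Lambda_t(B)\ge K$.

The mechanism is as follows. Before each period, the principal announces an independent draw $a\sim\alpha$ and posts $P^a$. She runs the review of Theorem 1(b), for some $\gamma>0$, using the announced actions as labels.

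Consider first the process in which the agent always obeys. By Theorem 1(b), the cumulative log-likelihood ratio of $B$ against each rival tends to $+\infty$. So there is a constant $K'$ such that, with positive probability, all these ratios stay above $-K'$ forever.

Now suppose the actual process reaches $\Lambda_t(B)\ge K+K'$ with no hidden outcomes so far. Couple its continuation with the obedient process. On the event just described, induction shows that $\Lambda(B)$ stays at least $K$ and the agent obeys forever. On this event, $\mu_T\to\delta_B$ and

$$\mathrm{Rev}_T\to\sum_a\alpha(a)U(a,P^a)\ge W_\lambda-\eta.$$

It remains to show that such a state is reached with positive probability. Imagine that every period is audited and outcomes are drawn from $B$. The log odds of $B$ against each $B'$ then have bounded increments with conditional mean at least $\min_aD(B_a\|B'_a)>0$, so they tend to infinity. Hence some finite sequence of announcements and audited outcomes leads to $\Lambda_t(B)\ge K+K'$. This sequence has positive true probability, because $\lambda>0$ and $F$ has full support.

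(c) Modify the mechanism in periods with $\Lambda_{t-1}(B)<K$. In each such period, post a contract that makes the announced action the unique best response at the current posterior. The principal can compute this posterior from the prior and the transcript. The agent now always obeys, so $\Lambda_T(B)\to\infty$ almost surely by Theorem 1(b). Only finitely many periods are modified, and they do not affect the limiting revenue. ∎

### C.2 Missing Proofs for Computation

**Proof of Proposition 1.** The algorithm enumerates supports, as in Hansen et al. (2008). Suppose $a$ is a best response to $P$ at $\mu$. With $\mu$ fixed, minimizing the payment is a linear program with $k-1$ incentive constraints. We may therefore take $P$ to have at most $k-1$ positive entries. With this $P$ fixed, we may replace $\mu$ by a vertex of the polytope of posteriors at which $a$ is a best response. Such a vertex has at most $k$ positive entries.

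For each action and each pair of supports, deciding whether the payment can be at most $\theta$ is an existential problem over the reals. It has fewer than $2k$ variables and $O(k)$ constraints of degree at most two. For fixed $k$, it can be decided in polynomial time (Renegar, 1992). Payments above $\max R-\min R$ are worse than the zero contract, so binary search on $\theta$ in this range approximates $W^*$.

For hardness, given $S:[q]^3\to\{0,1\}$, let

$$\nu=\max_{\mu,\pi\in\Delta([q])}\ \min_{b\in[q]}\ \sum_{j,i}\mu_j\pi_i\,S(b,j,i).$$

Then $1-\nu$ is the minmax value of a $q\times q\times q$ game with payoffs $1-S$. Approximating this value within $1/q$ is NP-hard (Hansen et al., 2008, Theorem 1, building on Borgs et al., 2008).

We build an instance with actions $a^*,1,\dots,q$, models $B^1,\dots,B^q$, and outcomes labeled $0,\dots,q$.

- Outcome $0$ has reward $0$, and outcome $i\ge1$ has reward $1+i/q$.
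- Action $a^*$ costs $1/16$, and the other actions are free.
- $F_{a^*}$ and all $B^j_{a^*}$ are uniform.
- For $b\in[q]$, the distribution $F_b$ puts mass $0.99$ on outcome $0$ and spreads the rest evenly.
- For $b\in[q]$ and $i\ge1$, we set $B^j_b(i)=\frac{3-S(b,j,i)}{4(q+1)}$. The remaining mass is on outcome $0$.

Paying on outcome $0$ only weakens the incentive to choose $a^*$. So write $P=s\pi$ with $s\ge0$ and $\pi\in\Delta([q])$. The expected payment is $s/(q+1)$, and the incentive constraints are

$$\frac{s}{4(q+1)}\Big(1+\sum_{j,i}\mu_j\pi_iS(b,j,i)\Big)\ge\frac1{16}\qquad\text{for all }b\in[q].$$

The least payment is therefore $\frac1{4(1+\nu)}$. Inducing $a^*$ earns at least $1/4$, while any other action earns at most $0.02$. Hence

$$W^*=\mathbf E_{F_{a^*}}[r]-\frac1{4(1+\nu)}.$$

The derivative of this expression in $\nu$ is at least $1/16$.

Finally, perturb each probability by at most $q^{-3}$ to make the distributions pairwise distinct. The coefficients of the payment and of the incentive constraints change by a factor $1+O(q^{-2})$, and expected rewards change by $O(q^{-2})$. So $W^*$ changes by $O(q^{-2})$. For large $q$, an estimate of $W^*$ within $1/(32q)$ then determines $\nu$ within $1/q$. ∎
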